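\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VAR}{\mathbb{VAR}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{A Cube-Root Law for the Service Performance of Poisson Clearing Systems with One Timer and Finite Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In a clearing system with Poisson input and mean load $\mu$ per shipment, the quantity-based policy minimizes the \emph{Average Order Delay} ($AOD$). Wei, \c{C}etinkaya and Cline proved this, and showed that hybrid policies, which add a counter to a timer, improve on their time-based counterparts. We determine how large such an improvement can be. We consider every renewal-type policy that can be operated with one restartable timer, $m$ memory states and randomization. No such policy recovers more than a share $70(m^2/\mu)^{1/3}$ of the gap in $AOD$ between periodic and quantity-based clearing. For large $\mu$ and every $m\ge(\log\mu)^4$, we construct a policy that recovers a share of at least $c\min\{1,(m^2/\mu)^{1/3}\}$, with an absolute constant $c>0$. For large integer $\mu$, order $\sqrt\mu$ states are necessary and sufficient to recover any fixed share in $(0,1)$, whereas the usual hybrid policies use at least $\mu$ states. The lower bound on $AOD$ compares two independent copies of a martingale. The construction is a recursion on nested grids whose total loss is bounded independently of its depth.
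\end{abstract}

\section{Introduction \& Motivation}\label{sec:intro}

\emph{In a stochastic clearing system, random input piles up until a controller removes all of it at once, and then starts to pile up again.} The model is due to Stidham \cite{Stid74}, and an early dispatching problem of this kind was solved by Ross \cite{Ross69}. In shipment consolidation, the input consists of customer orders and a clearing is the departure of a truck. The rules in common use release a shipment after a set time, after a set number of orders, or at the earlier of the two \cite{HB94,CMW14}.

Each of these rules runs on a timer, a counter, or both. Wei, \c{C}etinkaya and Cline \cite{WCC} rank them by \emph{Average Order Delay} ($AOD$) under Poisson input. At a common shipment frequency, the counter alone is best, and a timer with a counter is better than the timer alone. The counters in this comparison must be able to hold a whole load, and they are combined with the timer in only a few fixed ways. The ranking therefore does not say how much a counter of a given size can add to a timer.

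We answer this question up to absolute constants, for large loads and all counters above a polylogarithmic size. A counter far too small to hold the load turns out to be useful, and its value obeys a cube-root law.

Section \ref{sec:lit} describes earlier work, the class of policies and our results. Section \ref{sec:aod} expresses $AOD$ through a martingale, and Section \ref{sec:prop} develops the two main tools. Section \ref{sec:main} proves the cube-root law, Section \ref{sec:large} treats larger memories, and Section \ref{sec:concl} concludes.

\section{Relevant Literature \& Contributions}\label{sec:lit}

Our starting point is \cite{WCC}, which proves comparisons that were observed numerically in \cite{CMW14}. Orders follow a Poisson process $N(t)$ of rate $\lambda$. Let $\tau_q$ be the time of the $q$-th order of a cycle. The policies compared there have the following cycle lengths $\tau$:
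\begin{itemize}
\item the quantity-based policy QP has $\tau=\tau_q$;
\item the time-based policies TP1 and TP2 have $\tau=T$ and $\tau=\tau_1+T$;
\item the hybrid policies HP1 and HP2 have $\tau=\tau_q\wedge T$ and $\tau=\tau_q\wedge(\tau_1+T)$.
\end{itemize}
Fix the mean load $\mu=\lambda\E[\tau]$. Then TP1 has $AOD=\mu/(2\lambda)$. Every renewal-type policy has $AOD\ge(\mu-1)/(2\lambda)$, with equality for QP, and each hybrid policy beats its time-based counterpart \cite[Theorems 5.1 and 5.3]{WCC}. We accordingly write
\begin{equation}\label{eq:theta}
AOD=\frac{\mu-\theta}{2\lambda},
\end{equation}
and call $\theta\le1$ the \emph{share} of the gap that a policy recovers. The same authors have also studied multiple inputs \cite{WCC2} and integrated replenishment \cite{WCC3}, without restrictions on memory.

Tradeoffs between delay and memory are known in load balancing \cite{GTZ}. Closer to our problem is inference with finite memory and a free clock, which goes back to Cover \cite{Cover}; see the survey \cite{BOS}. Braverman, Garg and Woodruff \cite{BGW} show that computing the majority of $n$ random signs with small error probability takes $\Omega(\log n)$ bits.

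The closest work mathematically is that of Braverman, Garg and Zamir \cite{BGZ}, on detecting a bias $n^{-a}$ in $n$ coin tosses. They show that $O(\log n)$ states suffice for each fixed $a<1/3$, and that polynomially many are needed for $a>1/3$. The exponent $1/3$ is their discovery. We also borrow from them the ideas of running a recursion without storing its stack and of describing a state by its effect on the final output. Two further difficulties arise here. First, a threshold for the exponent leaves factors $n^{o(1)}$ undetermined, and bounds that match up to constants require a recursion that loses almost nothing at each level. Second, our timer can be restarted, as in TP2 and HP2. Its reading is then a real number that depends on the input, so lower bounds for machines with a fixed clock do not apply.

We now define the class of policies. An \emph{$m$-state policy} has a set of at most $m$ states and a set of \emph{alarm readings} in $(0,\infty)$, finitely many in each bounded interval. Its \emph{configuration} is $(s,u)$, where $s$ is the state and $u$ is the timer reading.
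\begin{itemize}
\item Each cycle begins with $u=0$ and a state drawn afresh from a fixed distribution.
\item An \emph{event} occurs when an order arrives or $u$ reaches an alarm reading. Between events, $s$ is constant and $u$ grows at unit rate.
\item At an event, the policy either releases the shipment, which ends the cycle, or moves to some $(s',u)$, or restarts the timer by moving to some $(s',0)$. The choice may be random. Its distribution is an arbitrary Borel function of $(s,u)$ and the type of event.
\end{itemize}
Only the writable memory is limited; the fixed decision rule may be as complicated as we like. All five policies above belong to this class (see Table \ref{t1}). Let $\theta^*(m,\mu)$ be the supremum of $\theta$ over all $m$-state policies with mean load $\mu\in(0,\infty)$. We prove the following.
\begin{itemize}
\item For all $m$ and $\mu$, we have $\theta^*(m,\mu)\le70(m^2/\mu)^{1/3}$ (see Theorem \ref{thm:lower}).
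\item For large $\mu$ and $m\ge(\log\mu)^4$, we have $\theta^*(m,\mu)\ge c\min\{1,(m^2/\mu)^{1/3}\}$, where $c>0$ is absolute (see Theorem \ref{thm:upper}).
\item For integer $\mu$ and $3\sqrt\mu\le m\le\mu$, we have $1-\theta^*(m,\mu)\le16(m^2/\mu)e^{-m^2/(12\mu)}$ (see Theorem \ref{thm:mod}).
\item Without the timer, a positive share requires $m>\mu/2$. This is a short consequence of \cite{AS} (see Appendix \ref{app}).
\end{itemize}

\section{Average Order Delay ($AOD$) under an $m$-State Policy}\label{sec:aod}

In all proofs we choose the time unit so that $\lambda=1$, and we put $M(t)=N(t)-t$. Let $\{\mathcal F_t\}$ be the usual filtration generated by the orders and the random choices of the policy. Since $\E[\tau]=\mu<\infty$, Wald's identities give $\E[M(\tau)]=0$ and $\E[M^2(\tau)]=\mu$.

By \cite[Section 3]{WCC}, $AOD=\E[N^2(\tau)-N(\tau)]/(2\lambda\mu)$. The martingale proof given there applies to $\{\mathcal F_t\}$, because future increments of $N$ are independent of $\mathcal F_t$. Comparing with Eq.~(\ref{eq:theta}) gives
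\begin{equation}\label{eq:var}
\theta=1-\VAR[N(\tau)]/\mu .
\end{equation}
If $\sigma^2\triangleq\VAR[\tau]$ is finite, then $N(\tau)=\tau+M(\tau)$ yields
\begin{equation}\label{eq:cov}
\mu\theta=-2\E[(\tau-\mu)M(\tau)]-\sigma^2 .
\end{equation}

\begin{table}[h]
\centering
\begin{tabular}{llll}
\hline
Policy & States & $\mu$ & $\theta$\\
\hline
QP & $q$ & $q$ & $1$\\
TP1 & $1$ & $\lambda T$ & $0$\\
TP2 & $2$ & $1+\lambda T$ & $1/\mu$\\
HP1 & $q$ & $\E[N(T)\wedge q]$ & $1-\VAR[N(T)\wedge q]/\mu$\\
HP2 & $q$ & $1+\E[N(T)\wedge(q-1)]$ & $1-\VAR[N(T)\wedge(q-1)]/\mu$\\
\hline
\end{tabular}
\caption{The policies of \cite{WCC} as $m$-state policies. Those with $q$ states have $\mu\le q$.}\label{t1}
\end{table}

Let $Z_t$ be the right-continuous configuration process of one cycle, and let $v(z)$ be the expected time to release from configuration $z$. We set $v=0$ after release. As in Aldous and Shepp \cite{AS}, we use the martingale
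\[
X_t\triangleq\E[\tau\mid\mathcal F_t]=t\wedge\tau+v(Z_t).
\]
Let $v^+(z)$ be the mean of $v$ just after an order arrives in configuration $z$. If $(u,u']$ contains no alarm reading, then
\[
v(s,u)=\int_u^{u'}e^{-(x-u)}\bigl(1+v^+(s,x)\bigr)\,dx+e^{-(u'-u)}v(s,u').
\]
Hence, if $v(s,u)<\infty$, then from $u$ until the next alarm reading $v(s,\cdot)$ is finite and continuous and $v^+(s,\cdot)$ is finite almost everywhere. In particular, $X$ jumps only at events. Define $\delta(z)=v^+(z)-v(z)$ when both terms are finite, and $\delta(z)=0$ otherwise. This is the mean effect of one order on the release time.

\begin{lem}\label{lem:delta}
Suppose $\sigma<\infty$, and let $D=\E\int_0^\tau|\delta(Z_t)|\,dt$. Then $\mu\theta\le2D-\sigma^2$. Moreover, for stopping times $\alpha\le\beta\le\tau$,
\begin{equation}\label{eq:energy}
\E\int_\alpha^\beta\delta^2(Z_t)\,dt\le\E[(X_\beta-X_\alpha)^2]\le\sigma^2 .
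\end{equation}
\end{lem}

\begin{proof}
Orders arrive at rate one, and the jump of $X$ at an arrival time $t\le\tau$ has conditional mean $\delta(Z_{t-})$. By the compensation formula and Jensen's inequality, the left side of (\ref{eq:energy}) is at most the expected quadratic variation of $X$ on $(\alpha,\beta]$. This proves (\ref{eq:energy}).

The martingales $X_t$ and $M(t\wedge\tau)$ are square integrable, and their quadratic covariation is the sum of the jumps of $X$ at arrivals. Hence $\E[(\tau-\mu)M(\tau)]=\E\int_0^\tau\delta(Z_t)\,dt$. Now use Eq.~(\ref{eq:cov}).
\end{proof}

\section{Properties of Finite-State Controllers}\label{sec:prop}

We first bound the part of $D$ that a set of configurations can supply during one run of the timer. For a Borel set $\Gamma$ of configurations, let $|\Gamma|=\sum_s\mathrm{Leb}\{u:(s,u)\in\Gamma\}$.

\begin{lem}\label{lem:two}
Suppose $\sigma<\infty$. Let $U\ge0$ be a constant, and let $\alpha\le\beta\le\tau$ be stopping times. Assume that on $\{\alpha<\beta\}$ the timer reads $U$ at time $\alpha$ and is not restarted in $(\alpha,\beta)$. Put $p=\PP(\alpha<\beta)$ and $V=\E[(X_\beta-X_\alpha)^2]$. Then, for every $\Gamma$ with $|\Gamma|<\infty$,
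\[
\E\int_\alpha^\beta|\delta(Z_t)|\,1_\Gamma(Z_t)\,dt\le(pV)^{1/2}|\Gamma|^{1/3}.
\]
\end{lem}

\begin{proof}
We may assume $p>0$. Work under the conditional law given $\{\alpha<\beta\}$, an event in $\mathcal F_\alpha$. Then $Y_t=X_{(\alpha+t)\wedge\beta}-\alpha$ is a square integrable martingale with $\E[(Y_\infty-Y_0)^2]=V/p$. Define
\[
\pi_s(t)=\PP\bigl(\alpha+t<\beta,\ Z_{\alpha+t}=(s,U+t)\bigr),\qquad \delta_s(t)=\delta(s,U+t).
\]
Inequality (\ref{eq:energy}) gives
\begin{equation}\label{eq:first}
\int_0^\infty\sum_s\pi_s\delta_s^2\,dt\le V/p .
\end{equation}

Take an independent copy of the conditioned system, with martingale $Y'$, and set $F=Y-Y'$. We use the Tanaka-type inequality
\begin{equation}\label{eq:tanaka}
\E\sum_{t>0}|F_t-F_{t-}|\,1_{\{F_{t-}=0\}}\le\E|F_\infty|-\E|F_0| .
\end{equation}
To obtain it, apply It\^o's formula to $(F_t^2+\eta^2)^{1/2}$. The stochastic integral has a bounded integrand, so its mean is zero. All remaining terms are nonnegative by convexity. Keep only those for jumps from $0$, where the derivative vanishes, and let $\eta\downarrow0$ using Fatou's lemma.

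The right side of (\ref{eq:tanaka}) is at most $\E|F_\infty-F_0|\le2(V/p)^{1/2}$. For the left side, suppose that $U+t$ is not an alarm reading, and that just before $t$ both copies are unstopped and in state $s$. Then $Y_{t-}=Y'_{t-}=t+v(s,U+t)$, so $F_{t-}=0$. For almost every $t$, this situation has probability $\pi_s^2(t)$. Each copy receives orders at rate one, and almost surely the other copy does not jump at such a time. The resulting jump has mean absolute size at least $|\delta_s(t)|$. So the left side of (\ref{eq:tanaka}) is at least $2\int\sum_s\pi_s^2|\delta_s|\,dt$, and
\begin{equation}\label{eq:second}
\int_0^\infty\sum_s\pi_s^2|\delta_s|\,dt\le(V/p)^{1/2}.
\end{equation}
Since $\pi_s|\delta_s|=(\pi_s\delta_s^2)^{1/3}(\pi_s^2|\delta_s|)^{1/3}$, H\"older's inequality with (\ref{eq:first}) and (\ref{eq:second}) gives
\[
\int_0^\infty\sum_s\pi_s|\delta_s|\,1_\Gamma(s,U+t)\,dt\le(V/p)^{1/2}|\Gamma|^{1/3}.
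\]
Multiplying by $p$ removes the conditioning.
\end{proof}

We turn to the tools for the construction. A \emph{program} of length $n$ and width $w$ reads independent fair signs $\xi_1,\dots,\xi_n$ in order, and has at most $w$ states at each stage. Its initial state may be random, and its transitions may be randomized and may depend on the stage. Its final state determines an output $O\in\{-1,1\}$. We call $\E[O\sum_i\xi_i]$ its \emph{sensitivity}. Let $\ell=\log2$.

\begin{lem}\label{lem:convert}
Let $\mu\ge2$. Suppose a program of width $w$ and length $n\le\mu/(2\ell)$ has $\E[O]=0$ and sensitivity at least $h>0$. Then there is a $2w$-state policy with mean load $\mu$ and $\mu\theta\ge\ell^2h^2$. It never restarts the timer within a cycle, and it releases at one of the two times $\mu\pm\ell h$, where $\ell h\le\sqrt\mu$.
\end{lem}

\begin{proof}
Let $\xi_i=1$ if an order arrives in $((i-1)\ell,i\ell]$, and $\xi_i=-1$ otherwise. These are independent fair signs, and $\E[M(i\ell)-M((i-1)\ell)\mid\xi_i]=\ell\xi_i$. The policy stores the state of the program and one bit recording whether the current interval has had an order. It performs the $i$-th transition at an alarm at $i\ell$, and releases at $\tau=\mu-\ell hO$.

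By the Cauchy--Schwarz inequality, $h\le\sqrt n$. Thus $\ell h\le(\ell\mu/2)^{1/2}<\mu/2$, and $\tau>n\ell$ as required. Clearly $\E[\tau]=\mu$. Also, $\E[OM(\tau)]=\E[OM(n\ell)]=\ell\,\E[O\sum_i\xi_i]\ge\ell h$. Eq.~(\ref{eq:cov}) gives $\mu\theta\ge2\ell^2h^2-\ell^2h^2$.
\end{proof}

We build programs backwards from their last stage. Fix a positive integer $K$. A \emph{table} is a finite subset of $\Z\times\mathbb R$. A program \emph{realizes} a table if, for each point $(x,y)$ of the table, some distribution of the initial state gives
\[
\E[KO]=x,\qquad \E\Bigl[KO\sum_i\xi_i\Bigr]\ge y .
\]
A program of length zero and width two realizes $\{(-K,0),(K,0)\}$. We modify tables by two operations.
\begin{itemize}
\item A \emph{free move} deletes points, or adds points that lie on or below a segment joining two points of the table (possibly equal). The same program realizes the new table, since initial distributions can be mixed.
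\item A \emph{step} replaces the table by a new one. Each new point is either an old point, or a point $(x,y)$ with $y\le\frac12(y_{-1}+y_1)+1$ for two old points $(x-1,y_{-1})$ and $(x+1,y_1)$.
\end{itemize}
To realize a step, prepend a stage that has one state for each new point and reads a new sign $\xi$. A state of the first kind ignores $\xi$ and draws the next state from the distribution of its old point. A state of the second kind draws it from the distribution of $(x+\xi,y_\xi)$. In the second case $\E[KO\mid\xi]=x+\xi$. So $\E[KO]=x$, the new sign contributes $\E[KO\xi]=1$, and the later signs contribute at least $\frac12(y_{-1}+y_1)$.

Consequently, $n$ steps that each produce at most $w$ points, with any free moves between them, give a program of length $n$ and width $\max(w,2)$. Extra points can be carried through any sequence of operations, at the cost of adding their number to $w$.

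A function $f$ on $\mathbb R$ is \emph{$\kappa$-semiconvex} if $f(x)+\kappa x^2/2$ is convex. If $f$ is $1$-semiconvex, then its linear interpolant between two points at distance $\rho$ is at least $f-\rho^2/8$ between those points. In particular,
\begin{equation}\label{eq:half}
\tfrac12\bigl(f(x-1)+f(x+1)\bigr)+1\ge f(x)+\tfrac12 .
\end{equation}
Thus a step can raise the graph of $f$ by $1/2$ wherever it is stored at consecutive integers. We shall store it that finely only in a small moving window, and on coarser grids farther away.

Let $\varphi(x)=\cos^2(\pi x/2)$ for $|x|\le1$, and $\varphi(x)=0$ otherwise. This function is continuously differentiable, with $|\varphi'|\le2$ and with $|\varphi''|\le5$ away from $\pm1$. Its integer translates sum to one. Fix integers $r\ge1$, $L\ge0$ and $b\ge7\max(L,1)$. For $0\le j\le L$, put
\[
\rho_j=rb^j,\qquad R_j=8b^3\rho_j,\qquad H_j=b^3\rho_j^2,\qquad \kappa_j=1-\frac{j+1}{4b},
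\]
and define the bumps $B_{j,z}(x)=H_j\,\varphi((x-z)/R_j)$. Away from the ends of their supports, they satisfy
\begin{equation}\label{eq:curv}
|B_{j,z}''|\le\frac{5}{64b^3}.
\end{equation}
The nested grids are $\Lambda_0=\Z$ and $\Lambda_j=\rho_j\Z$ for $j\ge1$. Write $\Lambda_j(z,R)=\Lambda_j\cap[z-R,z+R]$.

\begin{lem}\label{lem:rec}
Let $0\le j\le L$ and $z\in R_j\Z$, and let $f$ be $\kappa_j$-semiconvex. From the graph of $f-H_j/b$ on $\Lambda_j(z,2R_j)$, one can obtain the graph of $f+B_{j,z}$ on $\Lambda_j(z,R_j)$ by free moves and at most $8H_0(b^3+7b^2)^j$ steps. Each step produces at most $4R_0+1+j(32b^3+1)$ points.
\end{lem}

\begin{proof}
We use induction on $j$. For $j=0$, let
\[
g_t(x)=f(x)-\frac{H_0}{b}+\frac t2\,\varphi\Bigl(\frac{x-z}{2R_0}\Bigr),\qquad t=0,1,\dots,8H_0 .
\]
The second derivative of the last term is at most $5H_0/R_0^2\le1/(4b)$ in absolute value, so $g_t$ is $1$-semiconvex. We have $g_{t+1}\le g_t+1/2$ everywhere, and $g_{t+1}=g_t$ at $z\pm2R_0$. By (\ref{eq:half}), one step turns the graph of $g_t$ on the $4R_0+1$ points of $\Lambda_0(z,2R_0)$ into that of $g_{t+1}$. Since $\varphi\ge1/2$ on $[-1/2,1/2]$, the last function is at least $f-H_0/b+2H_0\ge f+B_{0,z}$ on $[z-R_0,z+R_0]$. A free move finishes this case.

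Now let $j\ge1$. For integers $|i|\le b$, put
\[
z_i=z+iR_{j-1},\qquad n_i=\lceil b^2\varphi(i/b)\rceil+3b .
\]
Form a list, in any order, that contains $n_i$ copies of $B_{j-1,z_i}$ for each $i$. It has three properties.

(a) \emph{Its length is at most $b^3+7b^2$.} Indeed, $\sum_{|i|\le b}\varphi(i/b)=b$, so
\[
\sum_in_i\le b^3+(2b+1)(3b+1)\le b^3+7b^2 .
\]

(b) \emph{Each partial sum is $\frac1{4b}$-semiconvex.} Each point is interior to the supports of at most two distinct bumps, and $n_i\le b^2+3b$. By (\ref{eq:curv}), the second derivative is almost everywhere bounded in absolute value by $10(b^2+3b)/(64b^3)\le1/(4b)$.

(c) \emph{The full sum is at least $B_{j,z}+H_j/b$ on $[z-R_j,z+R_j]$.} Write $x=z+tR_{j-1}$ with $|t|\le b$. The sum at $x$ is $H_{j-1}\sum_in_i\varphi(t-i)$. The weights $\varphi(t-i)$ add up to one and vanish unless $|t-i|<1$. For such $i$ we have $\varphi(i/b)\ge\varphi(t/b)-2/b$, and hence $n_i\ge b^2\varphi(t/b)+b$. Since $H_j=b^2H_{j-1}$, the claim follows.

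We add the bumps in the list one at a time. Let $g$ be $f-H_j/b$ plus the bumps added so far. We maintain the graph of $g$ on the $32b^3+1$ points of $\Lambda_j(z,2R_j)$. By (b), $g$ is $\kappa_{j-1}$-semiconvex.

Suppose the next bump is $B_{j-1,z_i}$. The set $\Lambda_{j-1}(z_i,2R_{j-1})$ lies in $[z-2R_j,z+2R_j]$, and interpolation from the stored points loses at most $\rho_j^2/8\le H_{j-1}/b$. A free move therefore adds the graph of $g-H_{j-1}/b$ on that set. Apply the induction hypothesis while carrying the stored points along. This gives the graph of $g+B_{j-1,z_i}$ on $\Lambda_{j-1}(z_i,R_{j-1})$, which contains every point of $\Lambda_j$ where the bump is nonzero. Use these values to update the stored graph, and delete all other new points.

When the list is exhausted, (c) gives $g\ge f+B_{j,z}$ on $\Lambda_j(z,R_j)$, and a free move gives the required graph. By (a), the number of steps has grown by a factor of at most $b^3+7b^2$. The number of points has grown by at most $32b^3+1$.
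\end{proof}

A bump of level $j$ has $b^3$ times the area of a bump of level $j-1$. Each level therefore wastes only a factor $1+7/b$, and all levels together waste at most a factor $e$.

\begin{lem}\label{lem:prog}
With $r,L,b$ as above, there is a program with $\E[O]=0$, width at most $4R_0+5b^4$, length at most $\frac{3e}{4}R_0^2b^{3L}$, and sensitivity at least $\frac3{64}R_0b^L$.
\end{lem}

\begin{proof}
Take $K=2R_L$, and carry the two points $(\pm K,0)$ throughout. Apply Lemma \ref{lem:rec} with $j=L$, $z=0$ and $f=tB_{L,0}$, successively for $t=0,\dots,6b^3-1$. By (\ref{eq:curv}), these functions are $\frac12$-semiconvex, and $\kappa_L\ge\frac12$. The input of each application is available by a free move: it comes from the preceding output where $f>0$, and from the segment joining $(\pm K,0)$ where $f=0$.

The final table contains $(0,6b^3H_L)=(0,3R_L^2/32)$. The corresponding initial distribution gives $\E[O]=0$ and sensitivity at least $3R_L^2/(32K)=3R_0b^L/64$. The width is at most $4R_0+3+L(32b^3+1)\le4R_0+5b^4$. The length is at most
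\[
48b^3H_0\,b^{3L}(1+7/b)^L\le\tfrac{3e}{4}R_0^2b^{3L}.\qedhere
\]
\end{proof}

\section{Comparison of $AOD$ under a Fixed Mean Load and a Fixed Number of States}\label{sec:main}

The first theorem strengthens the bound $AOD\ge(\mu-1)/(2\lambda)$ of \cite{WCC} when $m$ is small compared with $\sqrt\mu$. Its proof must allow for a policy that restarts the timer many times and reuses its configurations. The key observation is that a configuration determines the expected remaining time. Runs of the timer that start far apart must therefore use mostly different configurations.

\begin{thm}\label{thm:lower}
Every $m$-state policy with mean load $\mu\in(0,\infty)$ satisfies
\[
AOD\ge\frac1{2\lambda}\Bigl(\mu-70\Bigl(\frac{m^2}{\mu}\Bigr)^{1/3}\Bigr).
\]
\end{thm}

\begin{proof}
We must show that $\mu\theta\le70(m\mu)^{2/3}$. Since $\theta\le1$, we may assume $m^2\le\mu$. We may also assume $\theta>0$. Then $\VAR[N(\tau)]<\mu$ by Eq.~(\ref{eq:var}), and $\tau=N(\tau)-M(\tau)$ gives $\sigma\le2\sqrt\mu$. Let $X^*=\sup_t|X_t-\mu|$. Doob's inequality gives $\E[X^*]\le2\sigma\le4\sqrt\mu$.

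For $t<\tau$, let $u_t$ be the timer reading, and let $S_t=t-u_t$ be the starting time of the current run of the timer. Call $t$ \emph{early} if $u_t\le2X^*$, and \emph{late} otherwise. Split $D=D_{\rm early}+D_{\rm late}$ accordingly.

\emph{Early times.} If a run starts at time $S$ in state $s$, then $X_S=S+v(s,0)$. So $S$ is within $X^*$ of the constant $\mu-v(s,0)$. All early times therefore lie in at most $m$ intervals of length $4X^*$, and their expected total length is at most $16m\sqrt\mu$. The Cauchy--Schwarz inequality, (\ref{eq:energy}) and $m^2\le\mu$ give
\begin{equation}\label{eq:early}
D_{\rm early}\le\sigma(16m\sqrt\mu)^{1/2}\le4\sigma(m\mu)^{1/3}.
\end{equation}

\emph{Late times.} For $j\in\Z$ and integers $i\ge0$, let $U_j=2^j\mu$ and
\[
I_{ji}=\{t<\tau:\ U_j\le u_t<2U_j,\ \ iU_j\le S_t<(i+1)U_j\}.
\]
These sets are disjoint and cover all late times. A run that starts in $[iU_j,(i+1)U_j)$ and reaches the reading $U_j$ is the last run to start in that window. Hence $I_{ji}$ is either empty or an interval $[\alpha,\beta)$ within a single run, with $u_\alpha=U_j$. Put $\alpha=\beta=\tau$ when it is empty. Then $\alpha$ and $\beta$ are stopping times to which Lemma \ref{lem:two} applies. Let $p_{ji}$ and $V_{ji}$ be the quantities defined there. We have
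\begin{equation}\label{eq:sums}
\sum_{j,i}V_{ji}\le\sigma^2,\qquad \sum_ip_{ji}\le\frac{\mu}{U_j}=2^{-j}.
\end{equation}
The first inequality adds the quadratic variation of $X$ over disjoint intervals. The second holds because a cycle contains at most $\tau/U_j$ runs of length at least $U_j$.

If $t\in I_{ji}$ is late, then $|X_t-\mu|\le X^*<u_t/2<U_j$. Since $u_t+v(Z_t)=X_t-S_t$, the configuration $Z_t$ belongs to the deterministic set
\[
\Gamma_{ji}=\bigl\{(s,u):\ U_j\le u<2U_j,\ \ \mu-(i+2)U_j<u+v(s,u)<\mu-(i-1)U_j\bigr\}.
\]
For fixed $j$, each configuration lies in at most three of these sets, so $\sum_i|\Gamma_{ji}|\le3mU_j$. Also, $p_{ji}\le1$ and (\ref{eq:sums}) give $\sum_ip_{ji}^3\le\min(2^{-j},2^{-3j})$. By H\"older's inequality,
\[
\sum_ip_{ji}|\Gamma_{ji}|^{2/3}\le\min(2^{-j/3},2^{-j})\,(3mU_j)^{2/3}=2^{-|j|/3}(3m\mu)^{2/3}.
\]
Note that $\sum_{j\in\Z}2^{-|j|/3}<9$. Lemma \ref{lem:two}, the Cauchy--Schwarz inequality and (\ref{eq:sums}) now give
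\begin{equation}\label{eq:late}
D_{\rm late}\le\sum_{j,i}V_{ji}^{1/2}\bigl(p_{ji}|\Gamma_{ji}|^{2/3}\bigr)^{1/2}\le3\sigma(3m\mu)^{1/3}.
\end{equation}

By (\ref{eq:early}) and (\ref{eq:late}), $D\le\sigma A$ with $A=(4+3^{4/3})(m\mu)^{1/3}$. Lemma \ref{lem:delta} yields
\[
\mu\theta\le2\sigma A-\sigma^2\le A^2\le70(m\mu)^{2/3}.\qedhere
\]
\end{proof}

The next theorem shows that this order is attained. Like HP1, the policy that attains it has a bounded cycle length.

\begin{thm}\label{thm:upper}
There are absolute constants $c>0$ and $\mu_0$ such that, for all $\mu\ge\mu_0$ and $m\ge(\log\mu)^4$, some $m$-state policy with mean load $\mu$ satisfies
\[
AOD\le\frac1{2\lambda}\Bigl(\mu-c\min\Bigl\{1,\Bigl(\frac{m^2}{\mu}\Bigr)^{1/3}\Bigr\}\Bigr).
\]
This policy never restarts the timer within a cycle. Its cycle length takes two values, both within $\sqrt\mu/\lambda$ of the mean.
\end{thm}

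\begin{proof}
Let $m'=\min(m,\sqrt\mu)$ and $Q=4(\mu/m'^2)^{1/3}\ge4$. If $Q<7$, take $L=0$ and $b=7$. Otherwise, let $L$ be the largest positive integer with $(7L)^L\le Q$, and take $b=\lfloor Q^{1/L}\rfloor\ge7L$. In the second case $Q<(b+1)^L\le e^{1/7}b^L$. In both cases, therefore,
\[
Q/7\le b^L\le Q .
\]
When $L\ge1$, its maximality gives $b\le(7L+7)^{1+1/L}\le14(7L+7)$. Moreover, $L^L\le4\mu^{1/3}$. Hence $b=O(\log\mu/\log\log\mu)$, uniformly in $m$. For large enough $\mu_0$, it follows that $20b^4\le(\log\mu)^4\le m'$.

Take $r=\lfloor m'/(128b^3)\rfloor\ge1$, so that $m'/32\le R_0\le m'/16$. The program of Lemma \ref{lem:prog} has width at most $4R_0+5b^4\le m/2$. Since $R_0^2b^{3L}\le(m'/16)^2Q^3=\mu/4$, its length is at most $3e\mu/16<\mu/(2\ell)$. Its sensitivity is at least
\[
\frac3{64}\cdot\frac{m'}{32}\cdot\frac Q7=\frac{3}{3584}(m'\mu)^{1/3}.
\]
Lemma \ref{lem:convert} gives a policy of the stated form with $\theta\ge c\,(m'^2/\mu)^{1/3}$, where $c=(3\ell/3584)^2$.
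\end{proof}

\begin{rem}
Suppose there is a fixed cost per shipment, a transportation cost per order, and a waiting cost $\omega$ per order per unit time. At a given $\mu$, only the waiting cost depends on the policy, and its long-run rate is $\omega\lambda\,AOD$. A policy thus saves $\omega\theta/2$ per unit time over TP1, and Theorems \ref{thm:lower} and \ref{thm:upper} also bound the best possible saving.
\end{rem}

\section{Comparison of $AOD$ with QP beyond $\sqrt\mu$ States}\label{sec:large}

Once $m$ is much larger than $\sqrt\mu$, a simple policy recovers nearly the whole gap. The timer locates the load approximately, and the counter supplies its residue modulo $m$.

\begin{thm}\label{thm:mod}
Let $q$ and $m$ be positive integers with $3\sqrt q\le m\le q$. There is an $m$-state policy with mean load $q$ and
\[
AOD\le\frac{q-1}{2\lambda}+\frac{8m^2}{\lambda q}\,e^{-m^2/(12q)}.
\]
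\end{thm}

\begin{proof}
Store $N(t)$ modulo $m$, and release at the first time $t\ge T$ with $N(t)\equiv q\pmod m$. The load is $q+mJ$, where $J=\lceil(N(T)-q)/m\rceil$. Its mean is continuous in $T$ and lies in $[T,T+m)$. We can therefore choose $T\in(q-m,q]$ with $\E[J]=0$.

Put $\gamma=e^{-m^2/(12q)}<1/2$. The Poisson tail bound $\PP(|N(T)-T|\ge x)\le2e^{-x^2/(2(T+x))}$ and $m\le q$ give
\begin{equation}\label{eq:tail}
\PP\bigl(|N(T)-T|\ge km/2\bigr)\le2\gamma^k,\qquad k=1,2,\dots
\end{equation}
If $T\le q-m/2$, the event in (\ref{eq:tail}) contains $\{J\ge k\}$. Otherwise it contains $\{J\le-k\}$. So one of $\E[J^+]$ and $\E[J^-]$ is at most $2\gamma/(1-\gamma)$. The two are equal, and hence $\E|J|\le4\gamma/(1-\gamma)$.

For $k\ge2$, $|J|\ge k$ implies $|N(T)-T|\ge(k-1)m\ge km/2$. Therefore
\[
\E[J^2]=\E|J|+\sum_{k\ge2}(2k-2)\PP(|J|\ge k)\le\frac{4\gamma}{1-\gamma}+\frac{4\gamma^2}{(1-\gamma)^2}\le16\gamma .
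\]
By Eq.~(\ref{eq:var}), $1-\theta=m^2\E[J^2]/q\le16\gamma m^2/q$.
\end{proof}

\begin{rem}
Fix a target share $\eta\in(0,1)$, and let $\mu$ be a large integer. By Theorem \ref{thm:lower}, reaching this share requires at least $(\eta/70)^{3/2}\sqrt\mu$ states. By Theorem \ref{thm:mod}, $C_\eta\sqrt\mu$ states suffice for some constant $C_\eta$. The memory needed is thus $\frac12\log_2\mu+O_\eta(1)$ bits, about half of what the counter of QP uses.
\end{rem}

\section{Conclusion}\label{sec:concl}

We have measured how far the advantage of hybrid over time-based clearing, established in \cite{WCC}, can be taken with a counter of a given size. For Poisson input and renewal-type policies with one timer and $m$ states,
\[
c\,(m^2/\mu)^{1/3}\le\theta^*(m,\mu)\le70\,(m^2/\mu)^{1/3}
\]
whenever $\mu$ is large and $(\log\mu)^4\le m\le\sqrt\mu$ (see Theorems \ref{thm:lower} and \ref{thm:upper}). In this range, restarting the timer improves the best share by at most a constant factor. For integer $\mu$, the share tends to one as $m/\sqrt\mu$ grows (see Theorem \ref{thm:mod}).

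The constants have not been optimized, and the results describe large loads. We have not determined the leading constant in the cube-root law, or the order of $\theta^*(m,\mu)$ for $m<(\log\mu)^4$. Policies with several timers, and renewal or Markov-modulated input, are also outside the present analysis.

\appendix
\section{Appendix: The Case with No Timer}\label{app}

A policy \emph{has no timer} if it has no alarm readings and its decisions do not depend on $u$. For such policies a small counter gives no advantage over TP1.

\begin{thm}
An $m$-state policy with no timer and mean load $\mu$ has $\theta\le2-\mu/m$. In particular, it can have smaller $AOD$ than TP1 only if $m>\mu/2$.
\end{thm}

\begin{proof}
Aldous and Shepp \cite{AS} prove that the absorption time $\tau$ of a continuous-time Markov chain with at most $m$ transient states satisfies $\VAR[\tau]\ge(\E[\tau])^2/m$. This applies to the cycle length. Without a timer, the load $N(\tau)$ is independent of the interarrival times, and $\tau$ is the sum of the first $N(\tau)$ of them. Hence $\VAR[\tau]=\VAR[N(\tau)]+\mu$. It follows that $\VAR[N(\tau)]\ge\mu^2/m-\mu$, and Eq.~(\ref{eq:var}) completes the proof.
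\end{proof}

\end{document}
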